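# STEPWISE KNOT DELETION IN MULTIVARIATE FUNCTION ESTIMATION

Claude

*Autonomous unpublished manuscript*

Let $\mu$ be the regression function of $Y$ on $\mathbf X=(X_1,\dots,X_M)$. Fit a sum of tensor products of polynomial splines having far too many knots, and then remove the knots one at a time, always making the deletion most favorable to a criterion such as BIC. For additive models and splines of any degree, the squared error of the resulting estimate is within a power of $\log n$ of the best compromise between bias and dimension over all subsets of the initial knots. Consequently the estimate has the $L_2$ rate of convergence $n^{-p/(2p+1)}$, up to logarithms, without knowledge of the smoothness $p$, and it is spatially adaptive. The proof shows that the noise itself keeps the surviving knots spread out. In a model with two interactions, the same procedure can miss the rate $n^{-p/(2p+2)}$ by a power of $n$, wherever it is stopped.

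*Key words and phrases.* Polynomial splines, knot deletion, backward elimination, additive model, interactions, BIC, oracle inequality, rate of convergence.

## 1. Introduction

Consider the models

$$\mu=\mu_0+\mu_1(x_1)+\cdots+\mu_M(x_M)\tag{1.1}$$

and

$$\mu=\mu_0+\mu_1(x_1)+\mu_2(x_2)+\mu_3(x_3)+\mu_{12}(x_1,x_2)+\mu_{13}(x_1,x_3).\tag{1.2}$$

Stone (1994) fitted such hierarchical models by tensor products of splines with equally spaced knots. If the components have smoothness $p$ and involve at most $d$ variables, and the number of knots is tuned to $p$, the integrated squared error is $O_P(n^{-2p/(2p+d)})$.

In applications the knots are chosen from the data. A standard device, due to Smith (1982), is to start with many knots and repeatedly delete the least useful one. Stone recommended stepwise procedures for practice but regarded them as beyond the reach of theory. Here we take his space, with far too many knots, as the starting point and ask whether deletion recovers his rate.

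Let $\mathbf X_1,\dots,\mathbf X_n$ be a random sample from a density $f$ on $[0,1]^M$, and let $Y_i=\mu(\mathbf X_i)+\varepsilon_i$. Write $\|g\|_f^2=Eg^2(\mathbf X)$ and $\|g\|_n^2=n^{-1}\sum_i g^2(\mathbf X_i)$. Fix a degree $m\ge0$ and a hierarchical collection $\mathcal S$ of subsets of $\{1,\dots,M\}$, and let $K=K_n$ be a positive integer.

A *configuration* is an $M$-tuple $T=(T_1,\dots,T_M)$ of subsets of $\{1/K,\dots,(K-1)/K\}$, and $\#T$ is its total number of knots. Let $S(T_l)$ be the space of splines of degree $m$ in $x_l$ with simple knots at the points of $T_l$. Set

$$G(T)=\sum_{s\in\mathcal S}\ \bigotimes_{l\in s}S(T_l),\qquad \mathrm{IC}(T)=\mathrm{RSS}(T)+\lambda\dim G(T),$$

where $\mathrm{RSS}(T)$ is the residual sum of squares of the least squares fit in $G(T)$.

The *deletion path* starts with all $M(K-1)$ knots. Each step removes the knot whose removal gives the smallest IC, with ties broken arbitrarily. Let $\widehat T$ be either a minimizer of IC along the path or the first configuration at which no deletion lowers IC. Let $\widehat\mu$ be the least squares estimate in $G(\widehat T)$. In the additive model (1.1), each step simply removes the knot with the smallest absolute $t$-statistic.

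Each deletion may be harmless by itself, but there are about $MK$ of them and none can be undone. Adding up their costs gives a bound no better than that for the initial overfitted estimate. The danger is that one long knot interval absorbs its short neighbors one by one, each time at small cost, until no knots remain in a region that needs them. Our main purpose is to show that this does not happen in additive models. We also show that with interactions the procedure can fail, for a different reason.

## 2. Statement and discussion of results

**CONDITION 1.** The density $f$ is positive on $[0,1]^M$ and Hölder continuous with some exponent $\beta\in(0,1]$.

**CONDITION 2.** The errors are independent, identically distributed and independent of the design. They have mean zero, variance $\sigma^2>0$ and a moment generating function that is finite near zero.

**CONDITION 3.** $K^{d_1}\le n^{1-\alpha}$ for some $\alpha\in(0,1)$ and all large $n$, where $d_1=\max\{\#(s\cup s'):s,s'\in\mathcal S\}$.

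Condition 3 is Condition 3′ of Stone (1994). In the additive model, $d_1=\min(M,2)$.

**THEOREM 2.1.** *Suppose that the fitted model is additive and Conditions 1–3 hold. There is a constant $c_*$ such that, with probability tending to one,*

$$\|\widehat\mu-\mu\|_n^2+\frac{\#\widehat T}{n}\le(\log n)^{c_*}\min_T\ \min_{g\in G(T)}\left\{\|g-\mu\|_n^2+\frac{1+\#T}{n}\right\}\tag{2.1}$$

*simultaneously for all $\mu$ with $\sup|\mu|\le n$ and all $\lambda$ with $2\sigma^2\log K\le\lambda\le(\log n)^2$.*

In particular, $\lambda$ may depend on the data. The BIC value $\lambda=\sigma^2\log n$ is allowed whenever $K^2\le n$, which Condition 3 guarantees if $M\ge2$.

In the corollaries, $\mu$ is a fixed function of the form (1.1), and the hypotheses and range of $\lambda$ are those of Theorem 2.1. The components $\mu_l$ have mean zero, and the components $\widehat\mu_l$ have sample mean zero. A function is *$p$-smooth* if its derivatives of order $\lceil p\rceil-1$ are Hölder continuous with exponent $p-\lceil p\rceil+1$.

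**COROLLARY 2.1.** *If the components are $p$-smooth, $0<p\le m+1$ and $K\ge n^{1/(2p+1)}$, then*

$$\|\widehat\mu-\mu\|_f^2+\sum_{l=1}^M\|\widehat\mu_l-\mu_l\|_f^2=O_P\big((\log n)^{c_*}n^{-2p/(2p+1)}\big).$$

**COROLLARY 2.2.** *If $m\ge1$, $K\ge n^{1/3}$ and each component is an $m$-fold integral of a function of bounded variation, then the same conclusion holds with $p=m+1$.*

Thus cubic splines with $K=\lceil n^{1/3}\rceil$ and BIC give the optimal rate, up to logarithms, for every $p\in[1,4]$. They also give it in the setting of Corollary 2.2, where linear estimates lose a power of $n$ in the worst case [Donoho and Johnstone (1998), Sadhanala and Tibshirani (2019)]. Both corollaries hold uniformly over bounded subsets of their smoothness classes. The corresponding statement for interactions is false.

**THEOREM 2.2.** *Let the fitted model be (1.2), with $\mathbf X$ uniform, independent standard normal errors and $\lambda=\log n$. Let $p>1/2$ and $K=\lfloor n^a\rfloor$, where $1/(2p+2)<a<1/3$. There are a constant $c>0$ and regression functions $\mu^{(n)}$, $p$-smooth uniformly in $n$ and depending only on $x_1$, for which the following holds. With probability tending to one, every fit $g$ on the deletion path satisfies*

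$$\|g-\mu^{(n)}\|_f^2\ge c\,(K/n)^{2p/(2p+1)}.$$

This bound exceeds $n^{-2p/(2p+2)}$ by a power of $n$. The cause is that a knot in $x_1$ carries more parameters than any other knot, so the procedure strips the first axis before it touches the others.

Theorem 2.1 and its corollaries are proved in Section 3, and Theorem 2.2 is proved in Section 4. The exponent $c_*$ given by the proof is large, and we do not know its best value. When $\mu$ is not additive, (2.1) gives no rate for estimating its best additive approximation. Likelihood models are not treated. Theorem 2.2 leaves open whether another deletion rule, such as one based on $F$-ratios or on single basis functions, succeeds with interactions.

Rates for fixed knots are given by Stone (1985, 1994) and Huang (1998). Knots chosen by global optimization are treated by Stone and Huang (2002). For exhaustive search over subsets, inequalities like (2.1) with a single logarithm belong to the theory of Barron, Birgé and Massart (1999). Total variation penalties attain the rate of Corollary 2.2 without logarithms [Mammen and van de Geer (1997), Sadhanala and Tibshirani (2019)]. None of these arguments applies to stepwise deletion, which need not minimize any global criterion.

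Deletion is used by Smith (1982), Kooperberg and Stone (1991) and Breiman (1993), and it is the final pass in Friedman (1991) and Stone, Hansen, Kooperberg and Truong (1997). We know of no published rate of convergence for it. For general backward elimination, Couvreur and Bresler (2000) prove exact recovery when the perturbation is sufficiently small.

The closest earlier results are those of Acharya, Diakonikolas, Li and Schmidt (2016), Fryzlewicz (2018) and Maeng and Fryzlewicz (2019). They concern discontinuous piecewise polynomials along one axis, and their algorithms merge a fixed proportion of the pieces in each pass. Each point is then involved in only $O(\log n)$ merges. As in Fryzlewicz's analysis, we charge the bias to the deletions made near the knots of a comparison function. Here, however, nothing in the algorithm limits the number of such deletions, and the limit has to be derived from the noise.

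Our main analytic tool is an estimate of Passenbrunner and Shadrin (2014), which rests on Shadrin (2001). Lemma 3.3 is an empirical version of Lemma 3.7 and Remark 3.8 of Passenbrunner (2014). Related perturbations of spline projections have been studied by Keryan and Passenbrunner.

## 3. Additive regression

Lemmas 3.1–3.5 reduce each deletion statistic to a localized univariate quantity. Lemmas 3.6–3.8 describe the noise at a threshold $\tau$. Up to logarithms, it supports at most one significant knot per $e^{\tau/2}$ cells, and it contains narrow spikes of squared height above $\tau$ at that same frequency. Lemma 3.9 shows that the knots of such a spike can all be deleted only where the approximation error is large. Because the two frequencies match, few deletions can add to the bias (Lemma 3.10).

Rescale the response so that $\sigma=1$. Multiply each coordinate by $K$, so that the knots are integers. Unless written as open, an *interval* has integer endpoints, and a *cell* is an interval of length one. Set

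$$L=\log n,\qquad \langle v,v'\rangle=\sum_i v(\mathbf X_i)v'(\mathbf X_i),\qquad \|v\|^2=\langle v,v\rangle .$$

The same notation is used for vectors in $\mathbb R^n$. Projections and distances refer to this inner product, and $P_T$ is the projection onto $G(T)$.

When an axis $l$ is understood, $\|v\|_I$ is the norm of $v$ restricted to the observations with $x_l\in I$. Let $|v|_1=\sum_Q\|v\|_Q\le\sqrt K\|v\|$, the sum being over the cells $Q$. Let $V_l$ be the space of functions of $x_l$ that are polynomials of degree at most $m$ on each cell.

The proof involves one large constant $A$. The positive constants $c,C,c_0,C_1,\dots$ do not depend on $A$, $n$, $\mu$ or the configuration. The sample size is taken large after $A$ has been chosen. Once a statement has been shown to hold with probability tending to one, we work on that event. None of these events involves $\mu$ or $\lambda$.

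Set $D=\lceil L^A\rceil$. A configuration is *fine* if all its knot intervals have length at most $K/D$.

**LEMMA 3.1.** *With probability tending to one, the following hold.*

*(i) For $v\in V_l$ and each cell $Q$, the quantities $\|v\|_Q^2$, $(n/K)\int_Qv^2$ and $(n/K)\sup_Qv^2$ are within constant factors of each other.*

*(ii) For $v\in V_l$ and $v'\in V_{l'}$, we have $|\langle v,v'\rangle-nE(vv')|\le Cn^{-\alpha/3}\|v\|\|v'\|$. If $l\ne l'$, then $\|v\|\|v'\|$ can be replaced by $|v|_1|v'|_1/K$, and $|\langle v,v'\rangle|\le C|v|_1|v'|_1/K$.*

*(iii) Uniformly over $v\in\sum_lV_l$, we have $\|v\|^2=(1+o(1))n\|v\|_f^2$. The constants in $v=\sum_lv_l$ can be allocated so that $\sum_l\|v_l\|^2\le C\|v\|^2$.*

**PROOF.** Let $\Omega$ be the event that one coordinate lies in a given cell, or that two coordinates lie in given cells. Then $nP(\Omega)\ge cn^\alpha$. Apply Bernstein's inequality to the monomials of degree at most $2m$ in local coordinates on $\Omega$. Simultaneously for all $\Omega$, their sums over the observations in $\Omega$ are within $n^{-\alpha/3}nP(\Omega)$ of their means. Equivalence of norms on polynomials now gives (i) and (ii).

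For (iii), center $v_2,\dots,v_M$ with respect to Lebesgue measure. The $v_l$ are then Lebesgue orthogonal, so $\sum_l\|v_l\|_f^2\le C\|v\|_f^2$. Now use (i) and (ii). □

Let $\Pi_I$ be the projection onto the polynomials of degree at most $m$ in $x_l$, multiplied by the indicator of $x_l\in I$.

**LEMMA 3.2.** *On an extended probability space there is, for each axis, a vector $\eta$ that is standard normal given the design and has the following property. With probability tending to one, every interval $I$ satisfies*

$$\|\Pi_I(\varepsilon-\eta)\|\le n^{-\alpha/3},\qquad \chi(I):=\|\Pi_I\eta\|\le C\sqrt L.\tag{3.1}$$

**PROOF.** Order the observations by $x_l$. By Komlós, Major and Tusnády (1976), Condition 2 permits a coupling in which the partial sums of $\varepsilon-\eta$ are uniformly $O_P(L)$. By Lemma 3.1(i), a polynomial of unit norm on $I$ has supremum and total variation at most $C\sqrt{K/n}\le Cn^{-\alpha/2}$. Summation by parts gives the first bound. The second follows by a union bound, since $\chi(I)^2$ is chi-square with $m+1$ degrees of freedom. □

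It follows that if $v\in V_l$ has at most $q$ polynomial pieces, then

$$|\langle\varepsilon,v\rangle|+|\langle\eta,v\rangle|\le C\sqrt{qL}\,\|v\|.\tag{3.2}$$

For $t\in T_l$, let $u_t$ be a unit vector in $S(T_l)$ orthogonal to $S(T_l\setminus\{t\})$. Let $\delta_t$ be the distance from $t$ to its $(m+1)$th nearest other knot, where $0$ and $K$ count as knots of multiplicity $m+1$. For a knot interval $I$, let $\nu_t(I)$ be the number of knot intervals between $t$ and $I$. Let $d_t(I)$ be the length of the smallest interval containing both $t$ and $I$.

**LEMMA 3.3.** *There is a $\gamma\in(0,1)$ such that, if $T$ is fine, $t\in T_l$ and $Q$ is a cell in the knot interval $I$, then*

$$\|u_t\|_Q\le C\gamma^{\nu_t(I)}\frac{\sqrt{\delta_t}}{\delta_t+d_t(I)}.$$

**PROOF.** Let $B_i$ be the B-splines of $S(T_l)$, normalized to sum to one. Let $\kappa_{ij}$ be the length of the convex hull of the supports of $B_i$ and $B_j$. Put $\kappa_i=\kappa_{ii}$ and $\omega_{ij}=\sqrt{\kappa_i\kappa_j}/\kappa_{ij}$.

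Passenbrunner and Shadrin (2014, Theorem 1.2 and the proof of Lemma 2.1) show that the inverse of the matrix $(\int B_iB_j)$ has entries bounded by $C\gamma_0^{|i-j|}/\kappa_{ij}$. Here $C$ and $\gamma_0<1$ depend only on $m$. Choose $\gamma\in(\gamma_0,1)$ and give matrices the norm

$$|||H|||=\max_i\sum_j\frac{|H_{ij}|}{\gamma^{|i-j|}\omega_{ij}}.$$

Since $\kappa_{ij}\le\kappa_{ik}+\kappa_{kj}-\kappa_k\le\kappa_{ik}\kappa_{kj}/\kappa_k$, we have $\omega_{ik}\omega_{kj}\le\omega_{ij}$. The norm is therefore submultiplicative. The matrix $\Gamma=(\int B_iB_j/\sqrt{\kappa_i\kappa_j})$ satisfies $|||\Gamma^{-1}|||\le C$.

Let $f_i$ be the original marginal density of $X_l$, evaluated at a point corresponding to the support of $B_i$. Put $\widetilde B_i=B_i/\sqrt{nf_i\kappa_i/K}$ and $\widehat\Gamma=(\langle\widetilde B_i,\widetilde B_j\rangle)$. The entries of $\widehat\Gamma-\Gamma$ vanish for $|i-j|>m$. By fineness, Condition 1 and Lemma 3.1 applied cell by cell, the others are uniformly $o(1)\min(\kappa_i,\kappa_j)/\sqrt{\kappa_i\kappa_j}=o(\omega_{ij})$. A Neumann series gives $|||\widehat\Gamma^{-1}|||\le C$.

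Let $J(g)$ be the jump of $g^{(m)}$ at $t$, so that $S(T_l\setminus\{t\})$ is the kernel of $J$. If $t$ is one of the $m+2$ knots of $B_j$, the divided difference formula gives

$$|J(B_j)|=m!\,\kappa_j\Big/\prod|t-t'|,$$

where $t'$ runs over its other $m+1$ knots. Otherwise $J(B_j)=0$. The largest factor in the product lies between $\kappa_j/2$ and $\kappa_j$.

Let $B_o$ be the B-spline whose knots are $t$ and its $m+1$ nearest neighbors. Then $|J(B_j)|\le2|J(B_o)|$ and $\kappa_o\le2\delta_t$, while $\kappa_j\ge\delta_t$ whenever $J(B_j)\ne0$. Hence $|J(\widetilde B_j)|\le C\omega_{jo}|J(\widetilde B_o)|$.

The vector $u_t$ is proportional to the representer $\sum_{i,j}(\widehat\Gamma^{-1})_{ij}J(\widetilde B_j)\widetilde B_i$ of $J$, whose norm is at least $c|J(\widetilde B_o)|$. The coefficient of $\widetilde B_i$ in $u_t$ is therefore at most $C\gamma^{|i-o|}\omega_{io}$ in absolute value. For the $m+1$ B-splines that do not vanish on $I$, we have $\|\widetilde B_i\|_Q\le C\kappa_i^{-1/2}$ and $\kappa_{io}\ge\max(\delta_t,d_t(I))$. The result follows. □

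For any vector $v$, define the maximal function $v^*(t)=\max_{I\ni t}|I|^{-1}\sum_{Q\subset I}\|v\|_Q$. The Hardy–Littlewood inequality gives

$$\sum_{t=0}^Kv^*(t)^2\le C\|v\|^2.\tag{3.3}$$

Summing the bound of Lemma 3.3 over cells shows that, if $I'$ is a subinterval of the knot interval $I$, then

$$\|u_t\|_{I'}\le C\gamma^{\nu_t(I)}\min\left\{1,\sqrt{|I'|/\delta_t},\sqrt{\delta_t/d_t(I)}\right\}.\tag{3.4}$$

It also shows that

$$|u_t|_1\le C\sqrt{\delta_t},\qquad|\langle v,u_t\rangle|\le C\sqrt{\delta_t}\,v^*(t).\tag{3.5}$$

By (3.4), $|\langle v,u_t\rangle|\le C\sum_I\gamma^{\nu_t(I)}\|v\|_I$, so

$$\sum_{t\in T_l}\langle v,u_t\rangle^2\le C\|v\|^2.\tag{3.6}$$

The next lemma applies both to the knots of one configuration and to knots deleted in succession. We write $|U|$ for the length of a set $U$.

**LEMMA 3.4.** *Let $t_1,t_2,\dots$ be distinct knots on one axis. Let $\delta_{t_i}$ be computed in a knot set containing $t_i,t_{i+1},\dots$. If $U$ contains every $(t_i-\delta_{t_i},t_i+\delta_{t_i})$, then $\sum_i\delta_{t_i}\le CL|U|$.*

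**PROOF.** Consider the indices with $\delta\le\delta_{t_i}<2\delta$. The open intervals of length $\delta$ centered at these $t_i$ cover no point $m+2$ times. Otherwise the first of the knots involved would have $m+1$ others at distance less than $\delta$. These indices therefore contribute at most $2(m+1)|U|$. Sum over $\delta=1,2,4,\dots$. □

Let $T^\circ$ and $h\in G(T^\circ)$ attain the minimum in (2.1). Write $h=\sum_lh_l$ as in Lemma 3.1(iii), and set

$$w=\mu-h,\qquad k=\|w\|^2+1+\#T^\circ .$$

The right side of (2.1) is then $L^{c_*}k/n$. Define

$$b_l(T)=\operatorname{dist}^2(h_l,S(T_l)),\qquad b(T)=\sum_lb_l(T),$$

$$\zeta(T)^2=\frac{DL+D^{-2\beta}L\,\#T+b(T)+k}{K}.$$

Let $r$ be the least integer with $\gamma^r\le n^{-m-5}$, so that $r$ is of order $L$. Suppose $T$ is fine and at least $r$ knots of $T_l$ lie strictly between $t$ and each point of $T_l^\circ$. Then

$$|\langle h_l,u_t\rangle|\le1/n.\tag{3.7}$$

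Indeed, let $\pi$ be the polynomial that agrees with $h_l$ near $t$. It is orthogonal to $u_t$. The difference $h_l-\pi$ vanishes where $\nu_t(I)<r$, and its norm is at most $CK^{m+1}\|h_l\|\le Cn^{m+3}$. Now apply (3.4).

Let $Z_t^2$, with $Z_t\ge0$, be the increase in RSS caused by deleting $t$ from $T$.

**LEMMA 3.5.** *If $T$ is fine and $t\in T_l$, then*

$$Z_t=\theta_t\,|\langle h_l+w+\eta,u_t\rangle+\xi_t|,$$

*where $1-C/D\le\theta_t\le1$ and $|\xi_t|\le C\big(n^{-\alpha/3}+\zeta(T)\sqrt{\delta_t}\big)$.*

**PROOF.** Write $u=u_t$ and $\rho=\sqrt{\delta_t/K}$, so that $\rho^2\le C/D$. Let $T^-$ be $T$ without $t$, and decompose $\phi=P_{T^-}u=\sum_j\phi_j$ as in Lemma 3.1(iii). By Lemma 3.1(ii) and (3.5),

$$\|\phi\|^2=\sum_{j\ne l}\langle u,\phi_j\rangle\le C\rho\|\phi\|.$$

Thus $\theta=\|u-\phi\|$ satisfies $0\le1-\theta^2\le C\rho^2$, and $\theta Z_t=|\langle Y,u-\phi\rangle|$.

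Let $e_j$ be the residual of $h_j$ from $S(T_j)$. Modulo $G(T^-)$, the function $h$ equals $\langle h_l,u\rangle u+\sum_je_j$. Moreover, $e_l\perp u$, and $|\langle e_j,u\rangle|\le C\rho\|e_j\|$ for $j\ne l$. Using also (3.1) and (3.4), we get

$$\langle Y,u-\phi\rangle=\theta^2\langle h_l+w+\eta,u\rangle-\langle\varepsilon,\phi\rangle+O\big(n^{-\alpha/3}+\rho\sqrt{b(T)+k+L}\big).$$

It remains to bound $\langle\varepsilon,\phi\rangle$. Divide axis $j$ into at most $D$ intervals of length at most $2K/D$, and let $F_j$ be the corresponding space of step functions. Let $P_j$ be the projection onto $S(T_j^-)$.

Take $v\in V_i$ with $i\ne j$. By Condition 1, the function $\bar v=E(v\mid X_j)$ is bounded by $C|v|_1/\sqrt{nK}$. Its oscillation over any interval of length $O(K/D)$ is at most $CD^{-\beta}|v|_1/\sqrt{nK}$. Hence $\bar v$ is within this uniform distance of a member of $F_j$ and of a spline $g\in S(T_j^-)$. For $g$, take as B-spline coefficients the values of $\bar v$ at points of the supports.

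By Lemma 3.1(ii), every unit vector $v'\in S(T_j^-)$ satisfies

$$|\langle v-g,v'\rangle|\le n\big|E[(\bar v-g)v']\big|+Cn^{-\alpha/3}|v|_1/\sqrt K\le CD^{-\beta}|v|_1/\sqrt K .$$

Therefore $\operatorname{dist}(P_jv,F_j)\le CD^{-\beta}|v|_1/\sqrt K$.

The normal equations give $\phi_j=P_j(u-\sum_{i\ne j}\phi_i)$, and $P_lu=0$. Consequently $\operatorname{dist}(\phi_j,F_j)\le CD^{-\beta}\rho$ for every $j$. Apply (3.2) separately to the nearest step function and to the remainder to obtain

$$|\langle\varepsilon,\phi\rangle|\le C\rho\sqrt L\big(\sqrt D+D^{-\beta}\sqrt{D+\#T}\big).$$

This proves the lemma. □

We now study the noise on a fixed axis, conditionally on the design. Set

$$\tau_j=A\log L+j,\qquad a_0=A\sqrt{\tau_0},\qquad a_j=\sqrt{\tau_j+1}\ \ (j\ge1),\qquad \ell_j=\lceil L^9e^{a_j^2/2}\rceil .$$

Only indices with $\ell_j\le K$ are considered. For these, $j\le\tau_j<2\log K\le2L$. For each such $j$, fix a partition of $[0,K]$ into intervals with lengths in $[\ell_j,2\ell_j)$, called *$j$-windows*.

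Let $\psi_x$ be the B-spline with knots $x,x+1,\dots,x+m+1$, scaled to unit norm. Put

$$\mathcal N_x=[x-\lceil L^6\rceil,\ x+\lceil L^6\rceil],\qquad\eta_x=\eta-\langle\eta,\psi_x\rangle\psi_x.$$

Call $x$ a *$j$-spike* if $\langle\eta,\psi_x\rangle\ge a_j$ and $\|\Pi_I\eta_x\|^2\le60\log L$ for every interval $I\subset\mathcal N_x$.

**LEMMA 3.6.** *With probability tending to one, for every $j$ the middle third of every $j$-window contains $\mathcal N_x$ for some $j$-spike $x$. Also, $\sum_{Q\subset W}\chi(Q)^2\le C|W|$ for every $0$-window $W$.*

**PROOF.** The two requirements for a spike are independent. The first has probability at least $ce^{-a_j^2/2}/a_j$. Each $\|\Pi_I\eta_x\|^2$ is stochastically dominated by a chi-square variable with $m+1$ degrees of freedom. A union bound over $O(L^{12})$ intervals shows that the second requirement has probability at least $1/2$.

The middle third contains at least $c\ell_j/L^6$ disjoint sets $\mathcal N_x$, and these give independent trials. The chance that all fail is at most $\exp(-L^2)$. There are $O(nL)$ windows in all, which proves the first assertion. The second follows from the chi-square tail bound, since $|W|\ge L^9$. □

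For a given $j\ge1$, call a knot *strong* if $\langle\eta,u_t\rangle^2\ge\tau_j-2$. A *run* is a string of $\lceil L^3\rceil$ consecutive strong knots.

**LEMMA 3.7.** *With probability tending to one, for every $j\ge1$ and every fine configuration, no $j$-window contains more than $L^{C_1}$ disjoint runs.*

**PROOF.** Write $\tau=\tau_j$ and fix a window $W$. Let $R$ be a large constant, independent of $A$. A *witness* is an object of one of two kinds:

(a) an interval $I\subset W$ with $\chi(I)^2\ge6\tau$;

(b) a family of at most $R$ nonoverlapping intervals in $W$ with $\sum\chi(I)^2\ge\tau-3$, whose endpoints lie in a set $\{t+i\lceil\delta/L^4\rceil:|i|\le L^8\}$. Here $t\in W$ and $i$ are integers, and $\delta\le K$ is a power of two.

We first show that the span of every run contains a witness. Suppose it contains none of kind (a). Start at its middle knot. Whenever a knot $t'$ within $r$ places of the current knot $t$ has $\delta_{t'}<\delta_t/2$, move to $t'$. There are at most $\log_2K$ moves, so the final knot $t$ is more than $2r$ places from both ends of the run. Let $\delta$ be the power of two with $\delta\le\delta_t<2\delta$.

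For each knot interval $I$ of the run, let $I'$ be its largest subinterval with endpoints in $t+\lceil\delta/L^4\rceil\mathbb Z$. Put $\chi(I')=0$ if there is none. The rest of $I$ consists of at most two intervals, each of length at most $\delta/L^4$. Every knot $t'$ within $r$ places of $t$ has $\delta_{t'}\ge\delta/2$. For such knots, (3.1) and (3.4) give

$$\sqrt{\tau-2}\le|\langle\eta,u_{t'}\rangle|\le\sum_{I\text{ in the run}}\|u_{t'}\|_I\,\chi(I')+CL^{-3/2}.\tag{3.8}$$

Suppose first that at most $R$ knot intervals have $d_t(I)\le L^4\delta$. Take $t'=t$ in (3.8). By (3.4), the other intervals contribute at most $CL^{-3/2}$. Since $\|u_t\|=1$ and $\tau\le2L$, the Schwarz inequality shows that the intervals $I'$ with $d_t(I)\le L^4\delta$ form a witness of kind (b).

Otherwise choose $R$ consecutive knot intervals with $d_t(I)\le L^4\delta$, one of which has $t$ as an endpoint. Sum (3.8) over their endpoints $t'$. Each chosen interval receives total weight at most $C$. An interval $i$ places outside the chosen block receives weight at most $C\gamma^i$, and it has $\chi(I')\le\sqrt{6\tau}$. Hence

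$$R\sqrt\tau/2\le C\sum_{I\text{ chosen}}\chi(I')+C\sqrt\tau,$$

with $C$ independent of $R$. For $R$ large, the Schwarz inequality gives $\sum_{I\text{ chosen}}\chi(I')^2\ge cR\tau\ge\tau$. Again we have a witness.

Next we count. For large $A$ we have $\ell_j\le e^\tau$. Thus there are at most $4e^{2\tau}$ candidates of kind (a), each a witness with probability at most $Ce^{-5\tau/2}$. There are at most $\ell_jL^C$ candidates of kind (b). Each is a witness with probability at most

$$P\big(\chi^2_{R(m+1)}\ge\tau-3\big)\le L^Ce^{-\tau/2}.$$

The sum of all these probabilities is therefore at most $L^{C'}$, for a constant $C'$.

Disjoint runs give witnesses that involve disjoint sets of observations, and such candidates succeed independently. The probability of finding $q$ of them is at most $L^{C'q}/q!$. For $q=\lceil L^{C'+1}\rceil$ this is less than $n^{-3}$. Sum over $j$ and $W$. □

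**LEMMA 3.8.** *Let $j\ge1$, and let $T$ be fine with $Z_t^2>\tau_{j-1}$ for all its knots. Let $U$ be a union of $j$-windows on axis $l$. Let $U^+$ contain $(t-\delta_t,t+\delta_t)$ for every $t\in T_l\cap U$. Then*

$$\#(T_l\cap U)\le L^{C_2}\big(|U|/\ell_j+k+\zeta(T)^2|U^+|\big).$$

**PROOF.** Call a knot exceptional if one of $|\langle h_l,u_t\rangle|$, $|\langle w,u_t\rangle|$ and $|\xi_t|$ exceeds $1/L$. By (3.7), (3.6) and Lemma 3.4, respectively, these three causes account for at most $CLk$, $CL^2k$ and $CL^3\zeta(T)^2|U^+|$ knots in $U$.

By Lemma 3.5, every other knot has $|\langle\eta,u_t\rangle|\ge\sqrt{\tau_j-1}-3/L$ and is therefore strong. By Lemma 3.7, a window with $s$ exceptional knots contains at most $CL^3(L^{C_1}+s)$ knots. Sum over the windows in $U$. □

We now follow the deletion path. Let $T^{(j)}$ be its first configuration in which every knot has $Z_t^2>\tau_j$. *Stage* $0$ consists of the deletions before $T^{(0)}$. *Stage* $j\ge1$ consists of those leading from $T^{(j-1)}$ to $T^{(j)}$. Every deletion in stages $0,\dots,j$ has $Z_t^2\le\tau_j$.

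Let $j^*$ be the largest $j\ge1$ such that

$$\ell_jL^{2A^3}k\le K.\tag{3.9}$$

Until the end of Lemma 3.10, assume that there is such an index. Call a configuration *regular* if it is fine and $b(T)\le L^{A^3}k$. For large $A$, a regular configuration satisfies $DL+b(T)+2k\le K/(2\ell_j)$ for $1\le j\le j^*$. Since $\#T\le MK$, it follows that

$$\zeta(T)\le L^{-3}\quad\text{for regular }T.\tag{3.10}$$

Suppose $T^{(j-1)}$ is regular, where $1\le j\le j^*$. Apply Lemma 3.8 on every axis with $U=U^+=[0,K]$. For large $A$, the term $D^{-2\beta}L\,\#T$ in $K\zeta^2$ can be absorbed into the left side. This bounds $\#T^{(j-1)}$, and substitution in the definition of $\zeta$ then gives

$$\#T\le L^{C_2+1}K/\ell_j,\qquad\zeta(T)^2\le1/\ell_j\tag{3.11}$$

for $T^{(j-1)}$ and for every later regular configuration $T$.

Put $\Delta_0=c_0a_0$, where $c_0$ is a small constant, and put $\Delta_j=L^{-3}$ for $j\ge1$. A window is *empty* for a configuration if its interior contains none of the knots.

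**LEMMA 3.9.** *Let $T'$ result from a deletion in stage $j\le j^*$, and suppose all its predecessors are regular. The number of $j$-windows on axis $l$ that are empty for $T'$ is at most*

$$CL^6k+\frac{Cb_l(T')}{\Delta_j^2\ell_j}.$$

**PROOF.** Write $\Delta=\Delta_j$, and let $e$ be the residual of $h_l$ from $S(T_l')$. We claim that the middle third of every empty window contains an integer at which $e^*$ or $w^*$ exceeds $\Delta$.

Suppose this fails for some empty window. Choose a $j$-spike $x$ in it by Lemma 3.6, and put $\psi=\psi_x$ and $a=\langle\eta,\psi\rangle$. By (3.2), $a_j\le a\le C\sqrt L$. Let $T$ be the last configuration on the path containing all $m+2$ knots of $\psi$, and let $t$ be the one deleted next. Thus $Z_t^2\le\tau_j$.

Call $t'\in T_l$ *near* if $|t'-x|\le L^4$. Near knots have $\delta_{t'}\le2L^4$, and $\delta_t\le m+1$. No near knot belongs to $T_l'$, so $\langle h_l,u_{t'}\rangle=\langle e,u_{t'}\rangle$. By Lemma 3.5, (3.5) and (3.10), every near knot satisfies

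$$\big|Z_{t'}/\theta_{t'}-|\langle\eta,u_{t'}\rangle|\big|\le C\Delta\sqrt{\delta_{t'}}.\tag{3.12}$$

It also satisfies

$$\langle\eta,u_{t'}\rangle=a\langle\psi,u_{t'}\rangle+O(\sqrt{\log L}).\tag{3.13}$$

To see this, split $\langle\eta_x,u_{t'}\rangle$ over the knot intervals and use (3.4). Those contained in $\mathcal N_x$ contribute $O(\sqrt{\log L})$, by the definition of a spike. The others have $d_{t'}(I)\ge L^6/2$ and $\|\Pi_I\eta_x\|\le C\sqrt L$, so they contribute $O(L^{-1/2})$.

Since $\psi\in S(T_l)$, the number $|\langle\psi,u_t\rangle|$ is the distance from $\psi$ to $S(T_l\setminus\{t\})$. Each member of that space is a single polynomial on the two cells adjoining $t$. By Lemma 3.1(i), this distance is at least a constant $c>0$. Hence

$$2Z_t\ge ca_j-C\Delta-C\sqrt{\log L}.\tag{3.14}$$

If $j=0$, choose $c_0$ small and then $A$ large. Then (3.14) gives $Z_t>\sqrt{\tau_0}$, a contradiction.

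Let $j\ge1$. The right side of (3.12) is now at most $C/L$. If a near knot $t'$ is not a knot of $\psi$, then $u_{t'}\perp\psi$, and so $Z_{t'}\le C\sqrt{\log L}$. For large $A$, (3.14) would give $Z_{t'}<Z_t$, contrary to the deletion rule. Thus the knots of $\psi$ are the only near knots.

After $t$ is removed, only $m+1$ near knots remain. Each of the boundedly many B-splines of $S(T_l\setminus\{t\})$ that overlap $\psi$ therefore has support of length at least $L^4/2$. When scaled to unit norm, it has inner product $O(L^{-2})$ with $\psi$. Normalized B-splines form a Riesz basis with constants independent of the knots [DeVore and Lorentz (1993), Chapter 5, together with Lemma 3.1(i)]. The projection of $\psi$ onto $S(T_l\setminus\{t\})$ thus has norm $O(L^{-2})$. With a suitable choice of sign, $\|u_t-\psi\|\le CL^{-2}$.

Apply (3.2) to $u_t-\psi$ on the knot intervals with $\nu_t(I)<r$. On the others $\psi=0$, and (3.1) and (3.4) apply. We obtain $|\langle\eta,u_t\rangle-a|\le C/L$. Since $a_j-\sqrt{\tau_j}\ge c/\sqrt L$, it follows from (3.12) that

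$$Z_t\ge(1-C/D)(a_j-C/L)>\sqrt{\tau_j}.$$

This contradiction proves the claim.

At most $k$ windows contain a point of $T_l^\circ$ in their interior. By (3.3), at most $Ck/\Delta^2\le CL^6k$ windows have $w^*>\Delta$ somewhere in their middle third. Let $W$ be any other empty window. Then $e$ is a polynomial on $W$, and the average of $\|e\|_Q$ exceeds $\Delta$ over some interval $I$ that meets the middle third.

If $I\subset W$, equivalence of norms on polynomials shows that the average over $W$ is at least $c\Delta$. Otherwise $|I|\ge|W|/3$, and the average over $I\cup W$ is at least $\Delta/4$. In both cases $e^*\ge c\Delta$ throughout $W$. By (3.3), there are at most $C\|e\|^2/(\Delta^2\ell_j)$ such windows. □

**LEMMA 3.10.** *If $A$ is sufficiently large, every configuration on the path up to and including $T^{(j^*)}$ is regular.*

**PROOF.** The initial configuration is regular, since it has $b=0$. Let $T'$ be as in Lemma 3.9. Fix an axis $l$ and put $b'=b_l(T')$. Deleting $t\in T_l$ increases $b_l$ by $\langle h_l,u_t\rangle^2$, and the vectors $u_t$ belonging to successive deletions on this axis are orthonormal.

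Consider a stage $i\le j$ that contains deletions, stopping at $T'$ if $i=j$. Classify the $i$-windows as empty or nonempty at the end of this stage. Let $U$ be the union of the windows that are separated by fewer than $r$ nonempty windows from some window containing a point of $T_l^\circ$. Define $U^+$ in the same way with $2r+1$ in place of $r$.

The set $U^+$ contains at most $CLk$ nonempty windows. Since $b_l$ is nondecreasing along the path, Lemma 3.9 gives

$$|U^+|\le CL^6\ell_ik+Cb'/\Delta_i^2.\tag{3.15}$$

Throughout the stage, at least $r$ knots separate each point of $U$ from each point outside $U^+$. In particular, $(t-\delta_t,t+\delta_t)\subset U^+$ for every knot $t\in U$.

By (3.7), the deletions outside $U$ increase $b_l$ by at most $1$ in total. Let $N_i$ be the number of deletions in $U$. Let $\zeta_i$ be the largest value of $\zeta$ just before a deletion of the stage. By Lemmas 3.4 and 3.5 and Bessel's inequality for $w$, the increase in $b_l$ during the stage is at most

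$$C\Big(\tau_iN_i+k+\sum_{t\in U\text{ deleted}}\langle\eta,u_t\rangle^2+L\zeta_i^2|U^+|\Big).\tag{3.16}$$

Suppose $i=0$. Then $N_0\le2|U|$. Outside $U^+$, each $u_t$ in the sum has norm at most $C\gamma^r$. Bessel's inequality and Lemma 3.6 therefore bound the sum by

$$1+2\sum_{Q\subset U^+}\chi(Q)^2\le1+C|U^+|.$$

By (3.10) and (3.15), the quantity (3.16) is at most

$$C(\tau_0|U^+|+k)\le C\tau_0L^6\ell_0k+Cb'/A^2.$$

Suppose $i\ge1$. By (3.11), $\zeta_i^2\le1/\ell_i$. Lemma 3.8, applied to $T^{(i-1)}$, gives $N_i\le L^{C_2}(k+2|U^+|/\ell_i)$. Each $\langle\eta,u_t\rangle^2$ is at most $CL$, by (3.1) and (3.4). Thus, by (3.15), the quantity (3.16) is at most $L^{C_2+8}(k+b'/\ell_i)$.

There are at most $2L$ stages with $i\ge1$, and each has $\ell_i\ge L^{A/2}$. Also $\ell_0\le2L^{9+A^3/2}$. Summing over the stages gives

$$b'\le\big(L^{16+A^3/2}+2L^{C_2+9}\big)k+\big(CA^{-2}+2L^{C_2+9-A/2}\big)b'.$$

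For large $A$ the coefficient of $b'$ on the right is less than $1/2$, and so $b'\le L^{A^3}k/M$.

Finally, all but two of the $j$-windows that overlap a given knot interval of $T_l'$ are empty. By Lemma 3.9 and (3.9), the interval has length at most

$$CL^6(\ell_jk+b')\le CL^{6-A^3}K\le K/D.$$

These bounds hold on every axis, so $T'$ is regular. The lemma follows by induction along the path. □

**PROOF OF THEOREM 2.1.** If $j^*$ exists, put $T^*=T^{(j^*)}$. Otherwise let $T^*$ be the initial configuration. In either case

$$\#T^*\le L^{3A^3}k,\qquad b(T^*)\le L^{A^3}k.$$

In the first case this follows from Lemma 3.10, (3.11) and the maximality of $j^*$, since $\ell_{j^*+1}\le2\ell_{j^*}$. In the second it follows from the failure of (3.9) for $j=1$.

By Lemma 3.1(iii) and (3.2),

$$\|P_{T^*}Y-\mu\|^2=\operatorname{dist}^2(\mu,G(T^*))+\|P_{T^*}\varepsilon\|^2\le C\big(k+b(T^*)+L(1+\#T^*)\big).$$

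Every deletion before $T^*$ has $Z_t^2<2\log K\le\lambda$ and hence lowers IC. Under either selection rule, $\widehat T$ therefore occurs at or after $T^*$, and $\mathrm{IC}(\widehat T)\le\mathrm{IC}(T^*)$. It follows that $\#\widehat T\le\#T^*$ and

$$\|\widehat\mu-P_{T^*}Y\|^2=\mathrm{RSS}(\widehat T)-\mathrm{RSS}(T^*)\le\lambda\,\#T^*.$$

This proves (2.1) with $c_*=3A^3+3$. □

**PROOF OF COROLLARIES 2.1 AND 2.2.** Return to the unit interval, and put $q=\lceil n^{1/(2p+1)}\rceil$. We first find nonrandom $T$ and $g\in G(T)$ with $\#T\le Cq$ and $\|g-\mu\|_f^2\le Cq/n$. For Corollary 2.1, take about $q$ nearly equally spaced knots on each axis and use the standard spline approximation bound $Cq^{-p}$.

For Corollary 2.2, let $\mathcal Q$ be a local, $L_2$-bounded quasi-interpolant onto the splines with all $K-1$ knots that reproduces polynomials of degree $m$ [DeVore and Lorentz (1993), Chapter 5]. Local Taylor expansion gives

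$$\|\mu_l-\mathcal Q\mu_l\|_f^2\le CK^{-2m-1}\le C/n.$$

Divide $[0,1]$ into $O(q)$ pieces of length at most $1/q$, inside each of which $\mu_l^{(m)}$ has variation $O(1/q)$. Taylor polynomials on these pieces give a piecewise polynomial $\pi_l$ with uniform error $O(q^{-m-1})$. The spline $\mathcal Q\pi_l$ agrees with $\pi_l$ except within boundedly many cells of its breakpoints, so it needs only $O(q)$ knots. Take $g=\mu_0+\sum_l\mathcal Q\pi_l$.

By Markov's inequality, $\|g-\mu\|_n^2=O_P(q/n)$. Theorem 2.1 and Lemma 3.1(iii), applied to $\widehat\mu-g$, now give the bound for $\|\widehat\mu-\mu\|_f^2$.

By Lemma 3.1 of Stone (1994), the mean-zero components of an additive function $v$ have $\|\cdot\|_f$-norm at most $C\|v\|_f$. Hence the same bound holds for $\|\widetilde\mu_l-\mu_l\|_f^2$, where $\widetilde\mu_l$ is the mean-zero component of $\widehat\mu$. If $g_l$ is the mean-zero component of $g$, then the sample mean of $\widetilde\mu_l$ is at most

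$$\|\widetilde\mu_l-g_l\|_n+\|g_l-\mu_l\|_n+O_P(n^{-1/2})$$

in absolute value. Its square obeys the same bound, so we may replace $\widetilde\mu_l$ by $\widehat\mu_l$. □

## 4. Regression with interactions

To prove Theorem 2.2, we show that the path deletes only knots of $x_1$ until too few of them are left. Before that time the variance is too large, and afterwards the bias is too large. The axes are again $[0,1]$, and $\|v\|^2=n\|v\|_n^2$.

Put $J=K+m$ and $J_l=\#T_l+m+1$. In model (1.2),

$$G(T)=S(T_1)\otimes\big(S(T_2)+S(T_3)\big),\qquad\dim G(T)=J_1(J_2+J_3-1).$$

Here $d_1=3$, so Condition 3 holds. By Lemma 3.7 of Stone (1994), with probability tending to one the norms $\|\cdot\|_n$ and $\|\cdot\|_f$ are within a factor of two of each other on the initial space. Set

$$q=\lceil(n/K)^{1/(2p+1)}\rceil,\qquad\mu^{(n)}(\mathbf x)=q^{-p}\sin(2\pi qx_1).$$

These functions are uniformly $p$-smooth, and $\|\mu^{(n)}\|^2\le Kq$. Also, $q\to\infty$ and $q/K\to0$. Call a configuration *early* if $T_2$ and $T_3$ are complete and $\#T_1\ge q/2$.

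**LEMMA 4.1.** *With probability tending to one, every early configuration satisfies $\|P_T\varepsilon\|^2\ge Kq/4$, and the knot deleted from it lies on the first axis.*

**PROOF.** There are at most $K^i$ early configurations with $\#T_1=i$, and each has dimension at least $K(i+1)$. Chi-square tail bounds show that, with probability tending to one, all of them satisfy

$$\tfrac12\dim G(T)\le\|P_T\varepsilon\|^2\le2\dim G(T).$$

This gives the first assertion. It also shows that the fit $g=P_TY$ has $\|g\|^2\le CK\,\#T_1$.

For the Lebesgue inner product, the proof of Lemma 3.3 needs no perturbation step, so (3.6) holds for every set of knots. Apply it to $g(\cdot,x_2,x_3)$, integrate over $x_2$ and $x_3$, and use the equivalence of norms. This gives

$$\sum_{t\in T_1}\operatorname{dist}^2\big(g,G(T\setminus\{t\})\big)\le C\|g\|^2\le CK\,\#T_1.$$

The terms on the left are the increases in RSS. Some deletion on the first axis therefore lowers IC by at least $\lambda(2J-1)-CK$. A deletion on another axis lowers it by at most $\lambda J_1\le\lambda J$. Since $\lambda\to\infty$, the first amount is larger. □

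**PROOF OF THEOREM 2.2.** The initial configuration is early. By Lemma 4.1, every configuration on the path is either early or has $\#T_1<q/2$.

At an early configuration, the fit satisfies

$$\|g-\mu^{(n)}\|_n^2\ge\|P_T\varepsilon\|^2/n\ge Kq/(4n)\ge q^{-2p}/4.$$

The initial space contains a function within uniform distance $Cq^{1-p}/K=o(q^{-p})$ of $\mu^{(n)}$. The equivalence of norms on that space therefore gives $\|g-\mu^{(n)}\|_f^2\ge cq^{-2p}$.

If $\#T_1<q/2$, then at least half of the $q$ periods of the sine contain no knot in their interior. On each such period, $g(\cdot,x_2,x_3)$ is a polynomial of degree at most $m$. The sine has a positive $L_2$ distance from these polynomials over one period, so again $\|g-\mu^{(n)}\|_f^2\ge cq^{-2p}$. Since $q^{-2p}$ is of order $(K/n)^{2p/(2p+1)}$, the theorem follows. □

## REFERENCES

ACHARYA, J., DIAKONIKOLAS, I., LI, J. and SCHMIDT, L. (2016). Fast algorithms for segmented regression. arXiv:1607.03990.

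BARRON, A., BIRGÉ, L. and MASSART, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields* **113** 301–413.

BREIMAN, L. (1993). Fitting additive models to regression data. *Comput. Statist. Data Anal.* **15** 13–46.

COUVREUR, C. and BRESLER, Y. (2000). On the optimality of the backward greedy algorithm for the subset selection problem. *SIAM J. Matrix Anal. Appl.* **21** 797–808.

DEVORE, R. A. and LORENTZ, G. G. (1993). *Constructive Approximation*. Springer, Berlin.

DONOHO, D. L. and JOHNSTONE, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26** 879–921.

FRIEDMAN, J. H. (1991). Multivariate adaptive regression splines (with discussion). *Ann. Statist.* **19** 1–141.

FRYZLEWICZ, P. (2018). Tail-greedy bottom-up data decompositions and fast multiple change-point detection. *Ann. Statist.* **46** 3390–3421.

HUANG, J. Z. (1998). Projection estimation in multiple regression with application to functional ANOVA models. *Ann. Statist.* **26** 242–272.

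KERYAN, K. and PASSENBRUNNER, M. Orthoprojectors on perturbations of splines spaces. Preprint.

KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* **34** 33–58.

KOOPERBERG, C. and STONE, C. J. (1991). A study of logspline density estimation. *Comput. Statist. Data Anal.* **12** 327–347.

MAENG, H. and FRYZLEWICZ, P. (2019). Detecting linear trend changes and point anomalies in data sequences. arXiv:1906.01939.

MAMMEN, E. and VAN DE GEER, S. (1997). Locally adaptive regression splines. *Ann. Statist.* **25** 387–413.

PASSENBRUNNER, M. (2014). Unconditionality of orthogonal spline systems in $L^p$. *Studia Math.* **222** 51–86. arXiv:1308.5055.

PASSENBRUNNER, M. and SHADRIN, A. (2014). On almost everywhere convergence of orthogonal spline projections with arbitrary knots. *J. Approx. Theory* **180** 77–89. arXiv:1308.4824.

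SADHANALA, V. and TIBSHIRANI, R. J. (2019). Additive models with trend filtering. *Ann. Statist.* **47** 3032–3068.

SHADRIN, A. (2001). The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: A proof of de Boor's conjecture. *Acta Math.* **187** 59–137.

SMITH, P. L. (1982). Curve fitting and modeling with splines using statistical variable selection techniques. Report NASA 166034, Langley Research Center, Hampton, VA.

STONE, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* **13** 689–705.

STONE, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation (with discussion). *Ann. Statist.* **22** 118–184.

STONE, C. J., HANSEN, M. H., KOOPERBERG, C. and TRUONG, Y. K. (1997). Polynomial splines and their tensor products in extended linear modeling (with discussion). *Ann. Statist.* **25** 1371–1470.

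STONE, C. J. and HUANG, J. Z. (2002). Free knot splines in concave extended linear modeling. *J. Statist. Plann. Inference* **108** 219–253.
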